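# Adaptive Redundancy Allocation with Fast Encoding and Decoding for Memories with Defects and Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ bits are stored in $n$ binary cells, each stuck with probability $\beta$ and erased with probability $\alpha$. Kim and Vijaya Kumar split the redundancy of a nested code in advance between defects and erasures, and decode in $O(n^3)$ operations. For every split, their closed-form bound on the probability of recovery failure is at least $2\sqrt\Pi$, where $\Pi=2^{k-n}(1+\alpha)^n(1+\beta)^n$. Fix $\alpha,\beta,\delta>0$ with $\alpha+\beta<1$. For large $n$ and every $k$, we give a randomized construction of codes that fail with probability at most $(1+\delta)\Pi$ and are encoded and decoded in $O(n^{1.19})$ operations on average. The average cost is $O(n\log^2 n)$ whenever the earlier bound is below one. Within the factor $1+\delta$, the codes also attain the Poisson matching bound for unstructured codes that mask all defects. When only normal cells can be erased, a case that includes the binary erasure channel, we come within $O(1)$ bits of the best possible code at any fixed failure probability, using $O(n^{1.19})$ operations in the worst case.

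## I. INTRODUCTION

A stuck-at cell returns a fixed bit whatever is written to it. Kuznetsov and Tsybakov [1] showed that an encoder that knows the defects can mask them without help from the decoder. Heegard's partitioned linear block codes (PLBCs) [2] combine masking with error correction. They spend $l$ redundant bits on defects and $r=n-k-l$ on transient errors.

Kim and Vijaya Kumar [3], [4] asked how $(l,r)$ should be chosen at finite length. For the binary defect and erasure channel (BDEC), and assuming binomial weight distributions, they proved [3, Theorem 13] that
$$P(\widehat m\ne m)\le 2^{-l}(1+\beta)^n+2^{-r}(1+\alpha)^n. \tag{1}$$
Their decoder takes $O(n^3)$ operations. By the arithmetic–geometric mean inequality, the right side of (1) is at least $2\sqrt\Pi$, where
$$\Pi=2^{k-n}(1+\alpha)^n(1+\beta)^n .$$

A better bound is known when complexity is ignored. Let $\mathcal U$ and $\mathcal E$ be the sets of stuck and erased cells. Apply the Poisson matching bound of Li and Anantharam [5, Theorem 2], with a uniformly random word that masks all defects as the auxiliary variable. This gives a code with failure probability at most
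$$F=\mathbb E\left[\frac{X}{1+X}\right]\le\Pi,\qquad X=2^{|\mathcal U|+|\mathcal E|+k-n}. \tag{2}$$
The codebook is unstructured and exponentially large.

The known fast codes have weaker finite-length guarantees. Efficient codes approach the capacity of defective memories [6], [7]. On the binary erasure channel (BEC), polar codes with large kernels take $O(n\log n)$ operations, with a proven gap to capacity of $O(n^{1/2+\eta})$ bits for any fixed $\eta>0$ [8]. Smaller overhead is usually obtained by linear algebra. Wiedemann's algorithm [9] takes about $n^2$ operations on sparse systems. Windowed codes [10] and inactivation decoding of Raptor codes [11] carry about $\sqrt n$ unknowns through $n$ equations, which costs on the order of $n^{3/2}$ bit operations or more.

This paper shows that the bound (2) can be attained quickly. All channel parameters are fixed and $n$ is large.

- For $\alpha,\beta>0$, $\alpha+\beta<1$ and every $k$, failure probability $(1+\delta)F$ is achieved with $O(n^{1.19})$ operations on average (Theorem 6). Wherever (1) is nontrivial, the bound is squared and the average cost is $O(n\log^2n)$.
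- If only normal cells can be erased, then at any fixed failure probability the optimal message length is achieved within $O(1)$ bits, with $O(n^{1.19})$ operations in the worst case (Corollary 5). We know of no earlier result of this kind with $o(n^{3/2})$ operations, even for the BEC.

The main tool is a tree of small invertible maps. It reduces the memory to a problem on $O(\sqrt{n\log n})$ bits and, with high probability, preserves the spare redundancy $n-k-|\mathcal U|-|\mathcal E|$ exactly.

Several ingredients come from earlier work. Adapting the amount of binning to the state appears in [12], [13], and searching a common priority list is the idea of [5]. Parity checks on nested scales appear in codes with hierarchical locality [14]. Our elimination order and its cost analysis are those of nested dissection [15], [16].

Section II fixes the model and the tools. Section III presents the codes and the results, and Section IV concludes. The longer proofs are in the appendices.

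## II. CHANNEL MODEL AND TOOLS: PRELIMINARIES

### A. Channel Model

In the BDEC, each cell is stuck with probability $\beta$, at a uniformly random value. Independently, it is erased with probability $\alpha$. Distinct cells are independent. The encoder knows the uniform message $m\in\mathbb F_2^k$, the set $\mathcal U$ and the stuck values. The decoder sees only the stored word with the cells in $\mathcal E$ erased. A word *masks* the defects if it agrees with every stuck value. If an encoder gives up, we count a failure.

In the *normal-cell model* ([4] and [3, Remark 15]), only cells that are not stuck can be erased, each with probability $\alpha$.

Logarithms are to base 2. Complexity is the number of operations over $\mathbb F_2$. Implied constants may depend on the channel parameters and on the fixed quantities $\omega,\delta,\epsilon$ below.

### B. Tools

**Linear algebra.** Fix $\omega\in(2,3]$ such that binary $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. One may take $\omega=2.376$ [17], so that $\omega/2<1.19$. The same cost suffices for inversion, reduced echelon forms, solving linear systems, and extracting the greedy basis from a list of $O(N)$ vectors [18]. A Toeplitz matrix with sides at most $n$ can be applied in $O(n\log n\log\log n)$ operations [19].

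**Random maps.** Let $T$ be a uniformly random invertible binary matrix. Let $S$ be a fixed subspace of dimension $s$, and let $\pi$ select $c$ coordinates. Union bounds over nonzero vectors and over nonzero functionals give
$$P(\pi T|_S\text{ is not injective})\le2^{s-c},\qquad P(\pi T|_S\text{ is not surjective})\le2^{c-s}. \tag{3}$$

**Correlation.** Harris' inequality [20] states that $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$ for increasing functions $f,g$ of independent bits.

**Binomial estimates.** For $Z\sim\mathrm{Bin}(n,p)$ with $0<p<1$, we use Hoeffding's inequality, the median bound $P(Z\ge\lfloor pn\rfloor)\ge\frac12$, and
$$P(Z=j)\ge\frac1{n+1}\exp\left(-\frac{(j-pn)^2}{np(1-p)}\right),\qquad 0\le j\le n. \tag{4}$$
This is the usual lower bound for a type class, with the divergence bounded by the $\chi^2$ distance.

## III. ADAPTIVE REDUNDANCY ALLOCATION OF FINITE-LENGTH CODES

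### A. Upper Bound with Adaptive Allocation

We begin with an abstract form of the problem. The encoder receives $m\in\mathbb F_2^{k'}$ and an affine subspace $A\subseteq\mathbb F_2^N$, where $k'\le N$. It must choose $p\in A$. The decoder receives the coset $p+K$ of a subspace $K$.

Fix an integer $J\ge2$ and put $L=N-k'$. The code consists of an $N\times k'$ matrix $G_1$, an $N\times L$ matrix $G_0$, and offsets $b_1,\dots,b_{J(L+1)}\in\mathbb F_2^N$. All entries are independent and uniform. Trial $i$ allots $l_i=\lfloor(i-1)/J\rfloor$ bits to masking. Its words are
$$G_1m+G_0d+b_i,\qquad d\text{ supported on its first }l_i\text{ coordinates}. \tag{5}$$

*Encoding:* Find the first trial in which a word (5) with the given $m$ lies in $A$. Output that word, using the solution $d$ whose free variables in reduced echelon form are zero. Give up if there is no such trial.

*Decoding:* Find the first trial that has a word in $p+K$. Output such a word $\widehat p$ and its message $\widehat m$.

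The chosen allocation is not stored anywhere. Define
$$\psi(x,\tau)=\min\left\{1,\ \frac J{J-1}\cdot\frac x{1+x}+\Big(\frac1{J-1}+\tau\Big)x\right\}.$$

**Lemma 1.** *Fix $m$, an affine subspace $A$ of codimension $u'$, and a subspace $K$ of dimension $e'$. Put $x=2^{u'+e'+k'-N}$. Over the choice of the code, the failure probability is at most $\psi(x,2^{-u'})$. Requiring also $\widehat p=p$ adds at most $2^{e'-k'}$. Encoding and decoding take $O(JN^\omega)$ operations.*

*Proof:* See Appendix A. ∎

We will use two estimates of $\psi$. For $\tau\le1$ we have $\psi(x,\tau)\le\min\{1,4x\}$. If $0<\delta\le1$, $J-1\ge5/\delta^2$ and $\tau\le1/(J-1)$, then
$$\psi(x,\tau)\le(1+\delta)\frac x{1+x}. \tag{6}$$
Indeed, for $x\ge1/\delta$ the right side is at least 1. For $x<1/\delta$, the ratio of $\psi$ to $x/(1+x)$ is at most $1+(3+2/\delta)/(J-1)\le1+\delta$.

**Corollary 2.** *For all $k\le n$ and $J\ge2$, there is a code for the BDEC with encoding and decoding cost $O(Jn^\omega)$ and*
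$$P(\widehat m\ne m)\le\frac{J+1}{J-1}\,\Pi+2^{k-n}(1+\alpha)^n .$$

*Proof:* Take $N=n$ and $k'=k$. Let $A$ be the set of words that mask the defects, and let $K$ be the set of words supported on $\mathcal E$. Average Lemma 1 over the channel. ∎

Table I evaluates this bound on three channels from [3].

**Table I.** Bounds for $n=1023$ and $k=923$, rounded.

| $\alpha$ | $\beta$ | (1) at its best real-valued split | Corollary 2, $J=3$ |
|---|---|---|---|
| 0.035 | 0.005 | $1.0\times10^{-6}$ | $5.0\times10^{-13}$ |
| 0.025 | 0.015 | $1.1\times10^{-6}$ | $6.1\times10^{-13}$ |
| 0.020 | 0.020 | $1.1\times10^{-6}$ | $6.2\times10^{-13}$ |

### B. Allocation on a Tree

In this subsection and the next, let $\alpha,\beta\ge0$ with $0<\alpha+\beta<1$, and put $\kappa=1-\alpha-\beta$. We need only that the cells are independent, with marginal erasure probability $\alpha$ and defect probability $\beta$. The two events may be dependent within a cell.

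Fix an integer $\lambda\ge1$ and suppose $n\ge C_0\lambda$, where the integer $C_0\ge2$ is chosen below. Start from a root $o$ holding all cells. Split every node with at least $2C_0\lambda$ cells into two nearly equal halves. Let $n_v$ be the number of cells of node $v$, and set
$$w_v=\lceil\sqrt{\lambda n_v}\,\rceil,\quad r_v=\lfloor\alpha n_v\rfloor-2w_v,\quad l_v=\lfloor\beta n_v\rfloor-2w_v,\quad k_v=\lfloor\kappa n_v\rfloor-6w_v .$$
If $\alpha=0$, set $r_v=0$ instead. If $\beta=0$, set $l_v=0$ instead. Since $w_v\le2n_v/\sqrt{C_0}$, we can choose $C_0=C_0(\alpha,\beta)$ so that all these numbers are nonnegative.

The subtree at $v$ will hold $r_v$ check bits, $l_v$ masking bits and $k_v$ message bits. Its remaining
$$N_v=n_v-r_v-l_v-k_v\in[8w_v,\ 10w_v+2]$$
bits form its *port*. Every subtree receives slightly less redundancy than it needs. As a result, with high probability none of it is wasted, and the shortfall is passed upward through the port.

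Write $\Delta r_v$ for $r_v$ minus the sum of the values at the children of $v$, and define $\Delta l_v$ and $\Delta k_v$ likewise. At a leaf the sum is empty. These increments are nonnegative, because the floors are superadditive and $w_v$ is subadditive.

The input $a_v$ of a leaf is the content of its cells. The input of any other node is the pair of ports of its children. Each node applies an independent uniformly random invertible matrix:
$$T_va_v=(z_v,d_v,m_v,p_v).$$
The four parts are the check, masking, message and port bits, of lengths $\Delta r_v,\Delta l_v,\Delta k_v,N_v$. The whole tree is a linear bijection of $\mathbb F_2^n$. We call a word *valid* if all its check bits are zero.

**Lemma 3.** *For each choice of the matrices, there are families of regular defect sets and regular erasure sets with the following properties.*

1. *Over the matrices and the channel, both $\mathcal U$ and $\mathcal E$ are regular with probability at least $1-8n2^{-\lambda}$.*
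2. *Let $\mathcal U$ be regular, and prescribe the stuck values and the $k_o$ message bits. The root ports of the valid words that mask the defects and carry these bits form an affine subspace $A$. Its direction depends only on $\mathcal U$ and the matrices. Its codimension is $u'=|\mathcal U|-l_o\le3w_o$, and $u'\ge w_o$ if $\beta>0$.*
3. *Let $\mathcal E$ be regular, and prescribe the unerased cells. The valid words that agree with them have distinct root ports. These ports form a coset of a subspace $K$ that depends only on $\mathcal E$ and the matrices. Its dimension is $e'=|\mathcal E|-r_o\le3w_o$.*
4. *In either setting, $O((\lambda n)^{\omega/2})$ operations suffice to test regularity, compute the set of ports, and find a word with a given port in that set.*

*Proof:* See Appendix B. ∎

### C. Worst-Case Complexity

**Theorem 4.** *In the setting of Section III-B, let $J\ge2$, $n\ge C_0\lambda$ and $|k-\kappa n|\le\sqrt{\lambda n}$. Put $\tau=2^{-\lambda}$ if $\beta>0$, and $\tau=1$ otherwise. There is a code with worst-case encoding and decoding cost $O(J(\lambda n)^{\omega/2})$ and*
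$$P(\widehat m\ne m)\le\mathbb E\,\psi(X,\tau)+9n2^{-\lambda}.$$

*Proof:* Place $k_o$ message bits in the tree. The remaining $k'=k-k_o$ bits satisfy $5w_o\le k'\le7w_o\le N_o$. Place them in the root port, using an independent code from Section III-A with $N=N_o$.

The encoder computes $A$, chooses $p\in A$, and writes a corresponding word. The decoder computes $p+K$ and recovers $p$ and the $k'$ bits. By Lemma 3 it then recovers the stored word, and with it the other $k_o$ bits. Either side gives up if its set is irregular.

For regular sets,
$$u'+e'+k'-N_o=|\mathcal U|+|\mathcal E|+k-n,$$
so $x=X$ in Lemma 1. Also $2^{-u'}\le\tau$ and $2^{e'-k'}\le2^{-\lambda}$, since $w_o\ge\lambda$. Lemmas 1 and 3 give the bound on average over the ensemble, and hence for some code. ∎

Let $Q$ denote the Gaussian tail function.

**Corollary 5.** *Consider the normal-cell model with $\theta=\alpha+\beta-\alpha\beta\in(0,1)$, and fix $\epsilon\in(0,1)$. For large $n$, there is a code with failure probability at most $\epsilon$, worst-case encoding and decoding cost $O((n\log n)^{\omega/2})$, and*
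$$k=n(1-\theta)-\sqrt{n\theta(1-\theta)}\,Q^{-1}(\epsilon)-O(1).$$
*Any code with failure probability at most $\epsilon$, linear or not, stores at most $O(1)$ more bits.*

*Proof:* See Appendix C. ∎

The case $\beta=0$ is the BEC, for which this expansion is known [21]. The case $\alpha=0$ is the pure defect channel. The new point is the cost at which the expansion is attained.

### D. Every Message Length: BDEC

When $F$ is exponentially small, the additive term in Theorem 4 would force $\lambda$ to be proportional to $n$. The main theorem removes that term by reserving a slower procedure for rare patterns.

**Theorem 6.** *Fix $\alpha,\beta,\delta>0$ with $\alpha+\beta<1$. For all sufficiently large $n$ and every $1\le k\le n$, there is a code for the BDEC with*
$$P(\widehat m\ne m)\le(1+\delta)F\le(1+\delta)\,2^{k-n}(1+\alpha)^n(1+\beta)^n .$$
*With $\gamma=1-\alpha-\beta-k/n$, its encoding and decoding costs are as follows.*

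1. *If $\gamma\le(\log n)/\sqrt n$, the cost is $O(n^{\omega/2}\log^\omega n)$ in the worst case.*
2. *Otherwise, the cost is $O(n\gamma^{2-\omega}\log^{\omega-1}n)$ outside an event of probability at most $n^{-3}$, and $O(n^\omega)$ on that event.*

*In both cases the average cost is $O(n^{\omega/2}\log^\omega n)$.*

*Proof:* See Appendix D. ∎

If the right side of (1) is below one, then $\Pi<1$. Hence
$$\gamma>\log(1+\alpha)+\log(1+\beta)-\alpha-\beta>0 .$$
The average cost is then $O(n\log^2n)$, even with ordinary Gaussian elimination ($\omega=3$).

**Remark 7.** The codes are unions of cosets of nested linear codes. They are drawn from random ensembles and are not explicit. The slow procedure in part 2 reads a stored description of $O(n^2)$ bits. The complexity bounds are asymptotic, and the worst-case exponent below $3/2$ relies on fast matrix multiplication.

**Remark 8.** We claim optimality only in Corollary 5. When stuck cells can be erased and $\alpha\beta>0$, the value $1-\alpha-\beta$ stated as the capacity in [3, Proposition 2] is only a lower bound. To see this, use the Gel'fand–Pinsker formula [22]. Let the auxiliary bit be uniform and written directly on normal cells, and let it differ from the stuck value with probability $\xi$ on stuck cells. With $h$ the binary entropy, this achieves
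$$(1-\alpha)(1-h(\beta\xi))-\beta(1-h(\xi))=1-\alpha-\beta+(\alpha\beta+o(1))\,\xi\log(1/\xi)$$
as $\xi\to0$.

## IV. CONCLUSION

Choosing the allocation after the defects are seen squares the bound (1). Distributing the redundancy over a tree makes this possible, for fixed channel parameters and large $n$, in $O(n^{1.19})$ operations on average. In the normal-cell model at fixed failure probability, the same worst-case cost gives a message length within $O(1)$ bits of the optimum. We leave open whether $n\,\mathrm{polylog}\,n$ operations suffice for the latter result, and whether part 2 of Theorem 6 can be made a worst-case statement.

## APPENDIX

### A. Proof of Lemma 1

For the analysis, extend the columns of $G_0$ and the offsets to infinite independent sequences. Let $V_l$ be the span of the first $l$ columns of $G_0$, and let $A_0$ be the direction of $A$. Put
$$\nu_i=l_i-\dim\big((A_0+V_{l_i})/A_0\big).$$
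Given $G=(G_0,G_1)$, the encoding trials succeed independently, with probabilities
$$q_i=2^{l_i-\nu_i-u'}\ge2^{-u'}.$$
Let $I$ be the first successful trial, which is finite almost surely, and let $p$ be its word. The actual encoder gives up exactly when $l_I>L$.

*1) Dependent columns.* For each allocation $l=0,1,\dots$, reveal its $J$ offsets and then column $l+1$ of $G_0$. Let $q$ be the success probability of these $J$ trials. The new column lies in $A_0+V_l$ with the same probability $q$, and this is the event that $\nu$ increases by one.

Thus some trial succeeds with probability $1-(1-q)^J\ge Jq(1-q)^J$, while all trials fail and $\nu$ increases with probability $q(1-q)^J$. Given the past and that one of these two events occurs, the second has probability at most $1/(J+1)$. Therefore $P(\nu_I\ge j)\le(J+1)^{-j}$, and
$$\mathbb E\,2^{\nu_I}\le1+\sum_{j\ge1}2^{j-1}(J+1)^{-j}=\frac J{J-1}. \tag{7}$$

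*2) The decoder stops before trial $I$.* For given $G$ and $p$, trial $j$ has a word in $p+K$ exactly when $b_j\in p+K+\operatorname{im}G_1+V_{l_j}$. This set has density at most
$$t_j=2^{l_j+e'+k'-N}=x\,2^{\nu_j}q_j .$$
Condition on $G$ and on a successful offset $b_i$. These determine the word of trial $i$, and the earlier offsets remain independent and uniform. So, with probability at least
$$\pi_i=\prod_{j<i}\max\{0,\,1-q_j-t_j\},$$
neither the encoder nor the decoder stops before $i$. Given $G$, the decoder therefore stops at $I$ with probability at least $\Sigma=\sum_i\pi_iq_i$.

We have $\pi_i\to0$ and $\pi_iq_i\le P(I=i\mid G)$. Hence
$$1=\sum_i(\pi_i-\pi_{i+1})\le\sum_i\pi_i(q_i+t_i)\le(1+x)\Sigma+x\big(\mathbb E[2^{\nu_I}\mid G]-1\big).$$
It follows that $1-\Sigma\le\frac x{1+x}\mathbb E[2^{\nu_I}\mid G]$. By (7), an early stop has probability at most $\frac J{J-1}\cdot\frac x{1+x}$.

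*3) Failure in trial $I$.* Condition on $G_0$ and on all the vectors $G_1m+b_i$. These determine $I$ and $p$, and leave $G_1$ uniform. Each word of trial $I$ with a message $m'\ne m$ then lies in $p+K$ with probability $2^{e'-N}$. Some such word does so with probability at most $t_I$. Since $t_I\ge1$ when $l_I>L$, the bound $\mathbb E\,t_I$ also covers the event that the encoder gives up. Now
$$J\,\mathbb E[2^{l_I}-1]\le\mathbb E\sum_{i\le I}2^{l_i}=2^{u'}\,\mathbb E\sum_iP(I\ge i\mid G)\,q_i2^{\nu_i}=2^{u'}\,\mathbb E\,2^{\nu_I}.$$
By (7), $\mathbb E\,t_I\le x\big(2^{-u'}+\frac1{J-1}\big)$. Together with step 2, this proves the first claim.

If the decoder stops at $I$ with $\widehat m=m$ but $\widehat p\ne p$, then $G_0d\in K$ for some nonzero $d\in\mathbb F_2^L$. This has probability at most $2^{L+e'-N}=2^{e'-k'}$.

*4) Complexity.* List a basis of $A_0$, then the columns of $G_0$, then the unit vectors. Extract the greedy basis of $\mathbb F_2^N$ and invert it. Each space $A_0+V_l$ is spanned by an initial segment of this basis. Fix $a\in A$ and express all $O(JN)$ vectors $a+G_1m+b_i$ in the basis, at cost $O(JN^\omega)$. Their last nonzero coordinates show which trials succeed. One further linear system gives $d$. The decoder does the same with $K+\operatorname{im}G_1$ in place of $A_0$. ∎

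### B. Proof of Lemma 3

Let $u_v$ and $e_v$ count the defects and erasures among the cells of $v$. We first require, at every node,
$$w_v\le u_v-l_v\le3w_v\quad\text{if }\beta>0,\qquad w_v\le e_v-r_v\le3w_v\quad\text{if }\alpha>0. \tag{8}$$
If a parameter is zero, we require the corresponding count to be zero, which holds almost surely. A violation of (8) puts a count at distance at least $w_v$ from its mean. By Hoeffding's inequality, this has probability at most $4\exp(-2\lambda)\le4\cdot2^{-\lambda}$ per node.

Fix sets that satisfy (8), and reveal the matrices from the leaves upward. Recall that $w_v\ge\lambda$ and $N_v\ge8w_v$.

*1) Defects.* Let $A_v$ be the set of ports of the words on $v$ that mask its defects and have the prescribed check and message bits throughout its subtree. We show inductively that $A_v$ is affine of codimension $u_v-l_v$.

Let $B_v$ be the set of admissible inputs. At a leaf it consists of the words that mask the defects. Elsewhere it is the product of the sets $A$ of the two children. In both cases its codimension is $u_v-l_v+\Delta l_v$, so
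$$\dim B_v=\Delta r_v+\Delta k_v+N_v-(u_v-l_v).$$
We require two properties on the direction of $B_v$: the map $(z_v,m_v)$ is surjective, and the map $(z_v,m_v,p_v)$ is injective.

The matrix $T_v$ is independent of this direction. By (3), the first property fails with probability at most $2^{-(N_v-u_v+l_v)}\le2^{-\lambda}$. If $\beta>0$, the second fails with probability at most $2^{-(u_v-l_v)}\le2^{-\lambda}$. If $\beta=0$, it always holds because there are no masking bits.

When both hold, every value of $(z_v,m_v)$ has a fiber of dimension $N_v-(u_v-l_v)$ in $B_v$, and $p_v$ maps this fiber bijectively onto $A_v$. This completes the induction. The directions, and hence the requirements, do not depend on the stuck values or on the message.

*2) Erasures.* Consider the valid words on $v$ that agree with the unerased cells. We show inductively that they have distinct ports, forming an affine space of dimension $e_v-r_v$.

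Let $D_v$ be the set of admissible inputs. At a leaf it consists of the words that agree with the unerased cells. Elsewhere it is the product of the port sets of the two children. Its dimension is $e_v-r_v+\Delta r_v$. We require that, on its direction, $z_v$ is surjective and $(z_v,p_v)$ is injective.

If $\alpha>0$, the first property fails with probability at most $2^{-(e_v-r_v)}\le2^{-\lambda}$. If $\alpha=0$, it is vacuous. The second fails with probability at most $2^{e_v-r_v-N_v}\le2^{-\lambda}$.

When both hold, the inputs with $z_v=0$ form an affine space of dimension $e_v-r_v$. The port determines the input, and by induction it determines the word.

*3) Probability and complexity.* Call $\mathcal U$ regular if it meets its count requirements and those of step 1 at every node. Define regularity of $\mathcal E$ likewise, using step 2. There are at most $n$ nodes, so a union bound proves part 1 of the lemma.

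An upward pass tests the requirements and computes the affine sets. A downward pass solves for the input of each node from its port. At $v$, each pass solves a bounded number of linear systems of size $O(\sqrt{\lambda n_v})$. This includes the leaves, where $n_v=O(\lambda)$. Since $\omega>2$, the total cost is
$$\sum_{j\ge0}2^j\,O\big((\lambda n/2^j)^{\omega/2}\big)=O\big((\lambda n)^{\omega/2}\big).\qquad∎$$

### C. Proof of Corollary 5

Here $|\mathcal U|+|\mathcal E|\sim\mathrm{Bin}(n,\theta)$. Apply Theorem 4 with marginal erasure probability $(1-\beta)\alpha$, $J=2$ and $\lambda=\lceil2\log n\rceil$. For $k=n(1-\theta)+O(\sqrt n)$, it gives failure probability at most $\mathbb E\min\{1,4X\}+9/n$.

Conversely, consider any code with $2^k$ messages, where $k$ may be real. Given the defects and $\mathcal E$, the output takes at most $2^{n-|\mathcal U|-|\mathcal E|}$ values. The failure probability is therefore at least $\mathbb E\max\{0,1-1/X\}$.

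Both integrands differ from $\mathbf 1\{X\ge1\}$ by at most $4\cdot2^{-|\log X|}$, and every binomial point probability is $O(n^{-1/2})$. By the Berry–Esseen theorem, both expectations equal
$$Q\left(\frac{n(1-\theta)-k}{\sqrt{n\theta(1-\theta)}}\right)+O(n^{-1/2}),$$
uniformly in $k$. Since $Q'$ is nonzero at $Q^{-1}(\epsilon)$, changing $k$ by a sufficiently large constant absorbs the error term in either direction. ∎

### D. Proof of Theorem 6

Assume $\delta\le1$ and fix $J\ge1+5/\delta^2$. We prove the bound $(1+\delta+o(1))F$ uniformly in $k$, which suffices because $\delta$ is arbitrary. Put $S=\gamma n=\kappa n-k$.

If $S<-\sqrt n\log n$, then $F=1-o(1)$ by Hoeffding's inequality, and a trivial code will do.

If $|S|\le\sqrt n\log n$, the median bound and (4) give a constant $C_1>0$ such that
$$F\ge\tfrac12\,P\big(|\mathcal E|\ge\lfloor\alpha n\rfloor\big)\,P\big(|\mathcal U|\ge\beta n+\sqrt n\log n+1\big)\ge2^{-C_1\log^2n}.$$
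Apply Theorem 4 with $\lambda=\lceil(C_1+1)\log^2n\rceil$. Its additive term is $o(F)$, and (6) completes the proof of part 1.

From now on let $S>\sqrt n\log n$. Define
$$\eta=\frac{\beta(1-\beta)}{100},\qquad D=\lceil\eta S\rceil,\qquad u_1=\lfloor\beta n\rfloor+D,\qquad f(u)=\mathbb E\min\{1,2^{u+|\mathcal E|+k-n}\}.$$

*1) We have $f(u_1)=o(F)$.* Let $0\le u\le\beta n+S/2$ be an integer, and put $a=n-k-u\ge\alpha n+S/2$. Write $P_e=P(|\mathcal E|=e)$ and $\sigma=\sum_{e<a}P_e2^{e-a}$. Then
$$f(u)=\sigma+P(|\mathcal E|\ge a),\qquad f(u+1)-f(u)=\sigma\ge P_{a-1}/2 .$$
For $e\ge a$ we have $P_e\le(\alpha n/a)P_{e-1}$. Hence
$$P(|\mathcal E|\ge a)\le P_{a-1}\frac{\alpha n}{a-\alpha n}\le\frac{4n\sigma}S .$$
Since $S\le n$, it follows that
$$f(u+1)\ge\Big(1+\frac S{5n}\Big)f(u)\ge\exp\Big(\frac S{6n}\Big)f(u).$$
Apply this $D$ times, starting at $u_1$. By (4) and $D\le2\eta S$,
$$2F\ge P(|\mathcal U|=u_1+D)\,f(u_1+D)\ge\frac{f(u_1)}{n+1}\exp\left(\frac{DS}{6n}-\frac{4D^2}{n\beta(1-\beta)}\right)\ge\frac{f(u_1)}{n+1}\exp\left(\frac{DS}{12n}\right).$$
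The claim follows because $DS/n\ge\eta\log^2n$.

*2) A fast PLBC.* Put
$$\lambda=\lceil5\log n\rceil,\qquad g=\big\lceil\max\{C_0,144/\eta^2\}\,\lambda\gamma^{-2}\big\rceil .$$
For large $n$ we have $C_0\lambda\le g\le n$. Divide the cells into groups with sizes in $[g,2g)$, and build a tree on each group.

Apply one more uniformly random invertible matrix to each root port. Declare $4w_o$ of its outputs to be check bits, $4w_o$ to be masking bits, and the rest to be message bits. Add two requirements to regularity: the new checks are injective on $K$, and the new non-masking outputs are surjective on the direction of $A$. By (3) and Lemma 3, each fails with probability at most $2^{-\lambda}$.

The probability of any irregularity is at most $10n2^{-\lambda}\le n^{-3}$. Fix matrices for which it is at most $n^{-3}$ over the channel alone.

We now have a linear bijection $c\mapsto(z,d,\mu)$ onto $r_*$ check bits, $l_*$ masking bits and $k_*$ message bits. Summing over the groups gives $4\sum w_o\le12n\sqrt{\lambda/g}\le D$. Consequently
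$$l_*\le u_1,\qquad n-k_*\le\lfloor\alpha n\rfloor+u_1,\qquad k_*\ge k. \tag{9}$$
If $\mathcal U$ is regular, any $\mu$ can be written with $z=0$ and all defects masked. If $\mathcal E$ is regular, at most one word with $z=0$ agrees with the output, and we can find it or show that none exists. By Lemma 3, these tasks and the regularity tests cost
$$O\big((n/g)(\lambda g)^{\omega/2}\big)=O(n\gamma^{2-\omega}\log^{\omega-1}n). \tag{10}$$

*3) The code.* Let $H$ be a uniformly random $(k_*-k)\times k$ Toeplitz matrix, so that $Hm'$ is uniform for each $m'\ne0$. Define
$$\mathcal C=\{c:\ z=0,\ \mu=(m',Hm')\text{ for some }m'\},$$
a linear code of dimension $k+l_*$. As a reserve, draw an independent code from Section III-A with $N=n$ and $k'=k$.

If $\mathcal U$ is regular, the encoder writes a word of $\mathcal C$ that carries $m$ and masks the defects. Otherwise it uses the reserve.

The decoder tests whether a word of $\mathcal C$ agrees with the output. It uses step 2 if $\mathcal E$ is regular, and dense elimination otherwise. If it finds such a word, it outputs its message. If there is none, it runs the reserve decoder.

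When both sets are regular, the cost is (10), which also covers multiplication by $H$. The cost is always $O(n^\omega)$. It remains to bound three failure events, on average over $H$ and the reserve.

*4) A word of $\mathcal C$ is decoded wrongly.* Let $\chi(\mathcal E)$ be the dimension of the space of words supported on $\mathcal E$ with $z=0$. An error requires one of these words to lie in $\mathcal C$ with a nonzero message. Given $\mathcal E$, this has probability at most
$$\varphi(\mathcal E)=\min\{1,2^{\chi(\mathcal E)+k-k_*}\}.$$
Both $\chi(\mathcal E)$ and the rank $|\mathcal E|-\chi(\mathcal E)$ increase with $\mathcal E$. Let $\mathcal R$ be the event that this rank is at least $\lfloor\alpha n\rfloor$. Since $\chi=0$ for regular $\mathcal E$, we have $P(\mathcal R)\ge\frac12-n^{-3}\ge\frac14$. Harris' inequality and (9) give
$$\mathbb E\varphi\le4\,\mathbb E[\varphi\mathbf 1_{\mathcal R}]\le4\,\mathbb E\min\{1,2^{|\mathcal E|-\lfloor\alpha n\rfloor+k-k_*}\}\le4f(u_1).$$

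*5) A reserve word is mistaken for a word of $\mathcal C$.* Let $p$ be the word of the untruncated reserve encoder of Appendix A. Add a fixed vector to every offset, and add its restriction to $\mathcal U$ to the stuck values. This preserves their joint law, leaves $I$ and $d$ unchanged, and translates $p$ by that vector.

Thus $p$ is uniform given $m,\mathcal U,\mathcal E$ and $H$. It agrees outside $\mathcal E$ with some word of $\mathcal C$ with probability at most $\min\{1,2^{k+l_*+|\mathcal E|-n}\}$. By (9), the average of this bound is at most $f(u_1)$.

*6) The reserve code fails.* If $2^{|\mathcal U|}\ge J$, Lemma 1 and (6) bound the conditional probability by $(1+\delta)X/(1+X)$. Otherwise $|\mathcal U|\le u_1$, and the bound $\min\{1,4X\}$ contributes at most $4f(u_1)$ in total.

Adding the three contributions and using step 1, the average failure probability is at most
$$(1+\delta)F+9f(u_1)=(1+\delta+o(1))F .$$
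Some choice of $H$ and the reserve does at least this well. The cost bounds hold for every such choice. ∎
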